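# The Sampling Lemma without Pointwise Submodularity: Exact Bounds for Non-Monotone Adaptive Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what remains of the sampling lemma for non-negative adaptive submodular functions when pointwise submodularity is dropped. With that assumption, a policy that selects each item with probability at most $\sigma$ preserves a $1-\sigma$ fraction of the utility of any policy run before it. Without it, Tang (2021b) obtained the fraction $1/2$ for policies confined to a uniformly random subset of the items. We show that for independent sampling at rate $\sigma$, the optimal fraction is exactly $1-1/\lfloor 1/\sigma\rfloor$. The classical bound therefore survives only when $1/\sigma$ is an integer, and nothing survives above $\sigma=1/2$. If only the selection probabilities are bounded, the optimal fraction is $0$ at every rate. Both facts follow from a sampling inequality with a correction term, which we prove tight at every rate and every size of that term. We also show that Tang's inequality for disjoint ranges, extended to several policies, is the only restriction that their overlap pattern places on their losses. Finally, we recover $1-\sigma$ for sampling-based greedy policies. This gives a $k/(k+1)^2$ approximation for $k$-extendible systems.

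## 1. Introduction

Golovin and Krause (2011) introduced adaptive submodularity to carry the guarantees of greedy algorithms from sets to policies. For non-monotone functions, a greedy analysis usually compares a policy $\pi$ with the concatenation $\pi^{opt}@\pi$. It must then show that $\pi$ does not destroy too much of the utility of $\pi^{opt}$. For sets, this is done by the sampling lemma of Buchbinder et al. (2014, Lemma 2.2), which builds on Feige et al. (2011). Gotovos et al. (2015), Amanatidis et al. (2020) and Han et al. (2021) assume pointwise submodularity, so that the lemma applies to each realization. If $\pi$ selects each item with probability at most $\sigma$ under every realization, this gives

$$f_{avg}(\pi^a@\pi)\ \ge\ (1-\sigma)f_{avg}(\pi^a)\quad\text{for every policy }\pi^a.\tag{1}$$

Tang (2021a) removed the assumption for the random greedy policy under a cardinality constraint. For knapsack and $k$-system constraints, Tang (2021b, Lemma 1) proved that

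$$f_{avg}(\pi^a@\pi^b)+f_{avg}(\pi^a@\pi^c)\ \ge\ f_{avg}(\pi^a)\tag{2}$$

whenever $\pi^b$ and $\pi^c$ have disjoint ranges. Applied to a random half of the items and its complement, (2) recovers (1) at $\sigma=1/2$. Tang and Yuan (2022) extended this argument to partially monotone functions, again at rate $1/2$. These results leave a basic question: *Is (1) true for all adaptive submodular functions, and if not, what is the best inequality that replaces it?*

We show that (1) is false in general and find its exact replacement. The answer depends on how the policy uses its randomness. A *bounded* policy only limits its selection probabilities. A *sampled* policy sees an independent sample and acts freely within it. A *committed* policy names an item and must take it if a coin comes up heads. Under pointwise submodularity the three classes have the same guarantee. Table 1 shows that without it they all differ.

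| Source | Policy $\pi$ | Lower bound on $f_{avg}(\pi^a@\pi)$ | Pointwise submodularity assumed? |
|---|---|---|---|
| Buchbinder et al. (2014), Gotovos et al. (2015) | $\sigma$-bounded | $(1-\sigma)V$ | Yes |
| Tang (2021b) | $\frac12$-sampled | $V/2$ | No |
| Theorem 1 (tight) | $\sigma$-bounded | $\sup_{t\ge1}\{(1-\frac1{a_t})V-(\frac t{a_t}-1)g\}$ | No |
| Theorem 1 (tight) | $\sigma$-sampled | $\max\{(1-\frac1m)V,\ (1-\sigma)V-((m+1)\sigma-1)g\}$ | No |
| Theorem 3 (tight) | $\sigma$-committed | $(1-\sigma)V$ | No |

*Table 1. Here $V=f_{avg}(\pi^a)$, $m=\lfloor1/\sigma\rfloor$ and $a_t=(1-(1-\sigma)^t)/\sigma$. The quantity $g$ is the expected sum of the positive marginals of $\pi$.*

Theorem 1 also gives the exact cost of removing pointwise submodularity from a greedy analysis that is used as a black box (Corollary 2). Theorem 2 is a converse to (2), and it holds even for independent binary states. Theorem 3 raises the ratios $1/10$ and $1/(2k+4)$ of Tang (2021b) to $1/9$ and $1/(1+\sqrt{k+1})^2$, which Amanatidis et al. (2020) and Han et al. (2021) obtained under pointwise submodularity. For $k$-extendible systems, which include intersections of $k$ matroids, it yields $k/(k+1)^2$. This improves on the ratio of Han et al. for every $k$.

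## 2. Preliminaries

Throughout, $\sigma\in(0,1)$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

### 2.1. Items and States

Let $E$ be a set of $n$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from a known prior with support $U^+$. Selecting $e$ reveals $\Phi(e)$. A partial realization $\psi$ assigns states to a set $\mathrm{dom}(\psi)\subseteq E$, and we consider only those of positive probability. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$, and $\psi\prec\Phi$ if $\Phi$ extends $\psi$. The utility function is $f:2^E\times O^E\to\mathbb R_{\ge0}$.

### 2.2. Policies and Problem Formulation

A policy $\pi$ selects items one at a time, using its observations and a random seed that is independent of $\Phi$. Let $E(\pi,\phi)$ be the set it selects under $\phi$, and let $f_{avg}(\pi)=\mathbb E f(E(\pi,\Phi),\Phi)$. The set $\mathrm{range}(\pi)$ consists of the items it selects with positive probability. The concatenation $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from a fresh start, so it selects the union of their sets. Seeds of different policies are independent unless we couple them explicitly.

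**Definition 1.** A policy $\pi$ is

1. *$\sigma$-bounded* if $\Pr[e\in E(\pi,\phi)]\le\sigma$ for all $e\in E$ and $\phi\in U^+$;
2. *$\sigma$-sampled* if it draws a set $R$ containing each item independently with probability $\sigma$, and then runs an arbitrary policy $\pi_R$ with $\mathrm{range}(\pi_R)\subseteq R$;
3. *$\sigma$-committed* if, until it stops, it names an item not named before and tosses a fresh coin. With probability $\sigma$ it selects the item at once, and otherwise it discards the item permanently.

Every committed policy is sampled, and every sampled policy is bounded. For each class, we seek the best lower bound on $f_{avg}(\pi^a@\pi)$, where $\pi^a$ is arbitrary.

### 2.3. Adaptive Submodularity and Pointwise Submodularity

The marginal utility of $e$ given $\psi$ is

$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\ \big|\ \psi\prec\Phi\big].$$

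It is zero when $e\in\mathrm{dom}(\psi)$.

**Definition 2** (Golovin and Krause 2011). The function $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *pointwise submodular* if $f(\cdot,\phi)$ is submodular for every $\phi\in U^+$.

An *instance* is a prior together with a non-negative adaptive submodular $f$. All our results concern such instances.

Suppose a policy selects $e_1,e_2,\dots$, and let $\Psi_i$ be its observation just before $e_i$. Given the seed and the history up to that point, $\Phi$ follows the prior conditioned on $\Psi_i$. Hence, for any real-valued $f$,

$$f_{avg}(\pi)=\mathbb E f(\emptyset,\Phi)+\mathbb E\sum_i\Delta(e_i\mid\Psi_i).\tag{3}$$

**Definition 3.** The *gain* of $\pi$ is $g(\pi)=\mathbb E\sum_i\Delta(e_i\mid\Psi_i)^+$. The policy is *ascending* if it never selects an item whose marginal utility is negative.

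By (3), an ascending policy has $g(\pi)\le f_{avg}(\pi)$.

## 3. Bounded and Sampled Policies

We treat the two classes together. For integers $t\ge1$, put

$$a_t=\frac{1-(1-\sigma)^t}{\sigma}\ \text{ in the bounded case},\qquad a_t=\min\Big\{t,\frac1\sigma\Big\}\ \text{ in the sampled case}.$$

Define

$$B(V,g)=V+g-\inf_{t\ge1}\frac{V+tg}{a_t}=\sup_{t\ge1}\Big\{\Big(1-\frac1{a_t}\Big)V-\Big(\frac t{a_t}-1\Big)g\Big\}.$$

Since $a_t\le t$, the function $B$ is non-increasing in $g$. In the sampled case the supremum is attained at $t=m$ or $t=m+1$, where $m=\lfloor1/\sigma\rfloor$. This gives the expression in Table 1.

### 3.1. Instance Design

The construction takes numbers $\gamma,c>0$ and sets $A_1,\dots,A_M$ with finite union $P$, subject to

$$c\,\Big|\bigcup_{j\in J}A_j\Big|\le1+\gamma|J|\quad\text{for all }J\subseteq\{1,\dots,M\}.\tag{4}$$

It also uses a small $\eta\in(0,1)$ and a large integer $T$.

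**Design of one gadget.** The items are a special item $z$, the *targets* $e\in P$, and the *keys* $1,\dots,M$. Each target has an independent weight $\xi_e$, equal to $1/\eta$ with probability $\eta$ and to $0$ otherwise. The state of key $j$ is $(\xi_e)_{e\in A_j}$. The targets and $z$ have only one possible state.

For a set $S$ of items, let $J$ be its set of keys and let $n_e=|\{j\in J:e\in A_j\}|$. Define

$$d_e=\begin{cases}0&\text{if }n_e=0,\\ \xi_e+n_e-1&\text{if }n_e\ge1,\end{cases}$$

$$h(S,\phi)=\gamma|J|+cM|S\cap P|+\mathbf 1[z\in S]\Big(1-c\sum_{e\in S\cap P}d_e\Big).$$

Keys that share a target reveal the same weight, so the loss $c\xi_e$ can be inflicted only once. This overlap is what defeats (1). The term $n_e-1$ keeps the overlap from appearing in the expected marginals of the keys.

**Design of $f$.** The function $h$ can be negative when the weights are unusually large. To correct this, take $T$ copies of the gadget that have independent weights and share only $z$. With superscripts denoting copies, let

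$$Z=\frac cT\sum_{i=1}^T\sum_{e\in P}(\xi^i_e-1),\qquad I(S,\phi)=\mathbb E\big[\,|Z|\ \big|\ \Phi\text{ agrees with }\phi\text{ on }S\big].$$

Set $f=\frac1T\sum_ih^i+I$ for $\phi\in U^+$, and $f=0$ elsewhere. On $U^+$, the value $f(S,\phi)$ depends only on the states of the items in $S$.

**Design of the policies.** The policy $\pi^a$ selects $z$. A *key policy* selects at most one key $j$ in each copy, chosen independently of $\Phi$ and with the same distribution in every copy. It then selects the targets $e\in A_j$ of that copy that have $\xi_e>0$. Let $\theta$ be the probability that it selects a key in a given copy. Let $\ell=c\,\mathbb E|A_j|$, where $|A_j|$ counts as zero if no key is selected.

### 3.2. Performance Analysis

We first verify the construction.

**Lemma 1.** *If (4) holds, then $f$ is non-negative and adaptive submodular. Every key policy $\pi$ is ascending. With $\zeta=\mathbb E|Z|\le c\sqrt{|P|/(\eta T)}$, we have*

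$$g(\pi)=\gamma\theta+M\eta\ell,\qquad f_{avg}(\pi)=g(\pi)+\zeta,$$

$$f_{avg}(\pi^a)=1+\zeta,\qquad f_{avg}(\pi^a@\pi)=1+g(\pi)-\ell+\zeta.$$

*Proof.* Consider one gadget and a partial realization $\psi$ with domain $S$. Adding a key $j$ changes $d_e$ only for $e\in A_j$. If $n_e\ge1$, the increase is $1$. If $n_e=0$, the increase is $\xi_e$, which is independent of $\psi$ and has mean $1$. The marginals of $h$ for unselected items are therefore

$$\begin{aligned}\Delta_h(z\mid\psi)&=1-c\sum_{e\in S\cap P}d_e,\\ \Delta_h(e\mid\psi)&=cM-c\,\mathbf 1[z\in S]\,d_e,\\ \Delta_h(j\mid\psi)&=\gamma-c\,\mathbf 1[z\in S]\,|S\cap A_j|.\end{aligned}$$

Each $d_e$ is non-negative, is determined by $\psi$, and does not decrease when $\psi$ is extended. So all three marginals are non-increasing in $\psi$. By independence, observations in other copies do not affect them. All marginals of $I$ vanish by the tower property. Hence $f$ is adaptive submodular.

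If $z\notin S$, then clearly $f\ge0$. Suppose $z\in S$. In one gadget, put $W=\bigcup_{j\in J}A_j$ and $Y=c\sum_{e\in W}(\xi_e-1)$. Then

$$c\sum_{e\in S\cap P}d_e\le cM|S\cap P|+c\sum_{e\in W}\xi_e=cM|S\cap P|+c|W|+Y.$$

By (4), $h\ge-Y$. Since $\frac1T\sum_iY^i=\mathbb E[Z\mid\psi\prec\Phi]\le I$, we obtain $f\ge0$.

A key policy never selects $z$, so its marginals are $\gamma/T$ for a key and $cM/T$ for a target. It selects $\eta\ell/c$ targets per copy in expectation, which gives the formula for $g(\pi)$. By (3), $I$ contributes $\zeta$ to the expected utility of every policy. Finally, in a copy where key $j$ is selected, the sum of $d_e$ over the selected targets is $\sum_{e\in A_j}\xi_e$, which has mean $|A_j|$. This gives the other three formulas. The bound on $\zeta$ follows from $\mathbb EZ=0$ and $\mathrm{Var}(\xi_e)\le1/\eta$. $\square$

We next choose the sets $A_j$.

**Lemma 2.** *Fix either class and $\gamma>0$, and let $Q=\inf_{t\ge1}(1+t\gamma)/a_t$. There are set systems satisfying (4), with key policies in that class, for which $(\theta,\ell)$ is arbitrarily close to $(1,Q)$. These choices do not depend on $\eta$ or $T$.*

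*Proof.* In both cases take $c=Q/(\sigma|P|)$. Since $Qa_t\le1+t\gamma$, condition (4) holds for any $t$ keys that cover at most a $\sigma a_t$ fraction of $P$.

*Sampled case.* Take a large set $P$, and create $L$ keys for each subset of $P$ of size at most $\sigma|P|$. Any $t$ keys cover a fraction at most $\min\{t\sigma,1\}=\sigma a_t$.

Given the sample $R$, the policy acts as follows in each copy. It fixes a subset of $R\cap P$ of size $\min\{|R\cap P|,\lfloor\sigma|P|\rfloor\}$, depending only on $R\cap P$. If one of the $L$ keys for this subset lies in $R$, it uses such a key. All items it selects lie in $R$. We have

$$\theta=1-(1-\sigma)^L,\qquad \ell=\theta Q\,\frac{\mathbb E\min\{|R\cap P|,\lfloor\sigma|P|\rfloor\}}{\sigma|P|}.$$

By the law of large numbers, $(\theta,\ell)\to(1,Q)$ as $L,|P|\to\infty$.

*Bounded case.* We use a standard set system whose members overlap like independent random sets, in the spirit of Feige (1998). Let $t_0=\lceil Q/(\sigma\gamma)\rceil$, take $M$ large, and put $r=\lfloor\sigma(M-t_0)\rfloor\ge1$. Let $P$ consist of the $r$-subsets of $\{1,\dots,M\}$, and let $A_j$ consist of those that contain $j$.

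For $t\le t_0$, any $t$ keys leave uncovered a fraction

$$\prod_{i=0}^{t-1}\Big(1-\frac r{M-i}\Big)\ge(1-\sigma)^t=1-\sigma a_t.$$

For $t>t_0$, condition (4) follows from $c|P|=Q/\sigma\le\gamma t$.

The policy chooses a uniformly random key in each copy. Under every realization, it selects a given key with probability $1/M$ and a given target with probability at most $r/M$. Both are at most $\sigma$. Here $\theta=1$, and $\ell=Qr/(\sigma M)\to Q$ as $M\to\infty$. $\square$

The matching inequality comes from concatenating several copies of $\pi$. The next lemma extends the argument of Tang (2021b, Lemma 1) to policies that may overlap.

Let $\pi_1,\dots,\pi_t$ be policies whose seeds may be coupled with one another. Let $\Psi^a$ be the final observation of $\pi^a$. If $\pi_j$ selects $e$, let $\Psi_{j,e}$ be its own observation just before doing so, and put $\delta_{j,e}=\Delta(e\mid\Psi^a\cup\Psi_{j,e})$. Otherwise put $\delta_{j,e}=0$. Let $N_{j,e}$ be the indicator that none of $\pi_1,\dots,\pi_{j-1}$ selects $e$.

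**Lemma 3.** *With $V=f_{avg}(\pi^a)$, we have*

$$f_{avg}(\pi^a@\pi_j)=V+\sum_e\mathbb E\,\delta_{j,e}\qquad\text{and}\qquad V+\sum_{j=1}^t\sum_e\mathbb E[N_{j,e}\delta_{j,e}]\ge0.$$

*In particular, if the ranges of $\pi_1,\dots,\pi_t$ are pairwise disjoint, then*

$$\sum_{j=1}^t\big(V-f_{avg}(\pi^a@\pi_j)\big)\le V.\tag{5}$$

*Proof.* The identity follows from (3). For the inequality, apply (3) to $\pi^a@\pi_1@\cdots@\pi_t$, whose utility is non-negative. Consider the step at which $\pi_j$ selects $e$. If $N_{j,e}=0$, its marginal is zero. If $e\in\mathrm{dom}(\Psi^a)$, both its marginal and $\delta_{j,e}$ are zero. In the remaining case, $e$ is new and the current observation extends $\Psi^a\cup\Psi_{j,e}$, so its marginal is at most $\delta_{j,e}$.

For disjoint ranges, $N_{j,e}\delta_{j,e}=\delta_{j,e}$, which gives (5). $\square$

We can now prove the main result.

**Theorem 1.** *The following hold both for $\sigma$-bounded and for $\sigma$-sampled policies, with the corresponding function $B$.*

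*(a) In every instance, every policy $\pi$ in the class and every policy $\pi^a$ satisfy*

$$f_{avg}(\pi^a@\pi)\ge B\big(f_{avg}(\pi^a),\,g(\pi)\big).$$

*(b) For all $\gamma,\varepsilon>0$, there are an instance, a policy $\pi^a$, and an ascending policy $\pi$ in the class such that $f_{avg}(\pi^a)$, $g(\pi)$, $f_{avg}(\pi)$ and $f_{avg}(\pi^a@\pi)$ are within $\varepsilon$ of $1$, $\gamma$, $\gamma$ and $B(1,\gamma)$, respectively.*

*Proof.* (a) Fix $t$, and let $\pi_1,\dots,\pi_t$ be copies of $\pi$, coupled as described below. The quantities $D^\pm=\sum_e\mathbb E\,\delta_{j,e}^\pm$ do not depend on $j$. Adaptive submodularity gives $D^+\le g(\pi)$. We choose the coupling so that

$$\mathbb E[N_{j,e}\delta^-_{j,e}]\ge q_j\,\mathbb E\,\delta^-_{j,e},\qquad\text{where }q_1+\dots+q_t=a_t.\tag{6}$$

In the bounded case, use independent seeds. Condition on $\Phi$ and on the seed of $\pi^a$. Then $\delta_{j,e}$ depends only on the $j$-th seed, and the earlier copies all miss $e$ with probability at least $q_j=(1-\sigma)^{j-1}$. This gives (6).

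In the sampled case, give each item an independent uniform point $u_e$ on the circle $\mathbb R/\mathbb Z$. Let $R_j$ consist of the items whose point lies in the arc $[(j-1)\sigma,j\sigma)$. Each $R_j$ is an independent sample at rate $\sigma$, although the sets $R_j$ depend on one another. The $j$-th copy runs $\pi_{R_j}$ with a fresh seed.

Condition on $\Phi$, on $R_j$, and on the seeds of $\pi^a$ and $\pi_{R_j}$. This determines $\delta_{j,e}$, which vanishes unless $e\in R_j$. For $e\in R_j$, the point $u_e$ remains uniform on the $j$-th arc. It avoids all earlier arcs with probability

$$q_j=\frac{\min\{1,j\sigma\}-\min\{1,(j-1)\sigma\}}{\sigma},$$

and in that event $N_{j,e}=1$. Again (6) holds.

Lemma 3 and (6) give $V+tD^+-a_tD^-\ge0$. Therefore

$$f_{avg}(\pi^a@\pi)=V+D^+-D^-\ge\Big(1-\frac1{a_t}\Big)V-\Big(\frac t{a_t}-1\Big)D^+.$$

Now use $D^+\le g(\pi)$ and take the supremum over $t$.

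(b) Choose a set system by Lemma 2. With this system fixed, choose $\eta$ so that $M\eta\ell$ is small. Then choose $T$ so that $\zeta$ is small. By Lemma 1, the four quantities approach $1$, $\gamma$, $\gamma$ and $1+\gamma-Q=B(1,\gamma)$. $\square$

**Corollary 1.** *The largest constant $\kappa$ for which $f_{avg}(\pi^a@\pi)\ge\kappa f_{avg}(\pi^a)$ always holds is $1-1/\lfloor1/\sigma\rfloor$ for $\sigma$-sampled policies, and $0$ for $\sigma$-bounded policies. Restricting $\pi$ to be ascending changes neither constant.*

*Proof.* In the sampled case, $B(V,g)\ge(1-1/m)V$. Since $(m+1)\sigma>1$, we have $B(1,\gamma)=1-1/m$ for large $\gamma$. In the bounded case, $t/a_t-1\ge\sigma/(2-\sigma)$ for all $t\ge2$, so $B(1,\gamma)=0$ for large $\gamma$. Apply Theorem 1. $\square$

A greedy analysis typically proves $\beta f_{avg}(\pi)\ge f_{avg}(\pi^{opt}@\pi)$ and then uses (1) to obtain the factor $\beta/(1-\sigma)$. The next corollary gives the exact factor when pointwise submodularity is unavailable.

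**Corollary 2.** *Let $\beta\ge1$. Suppose $\pi$ is ascending, belongs to one of the two classes, and satisfies $\beta f_{avg}(\pi)\ge f_{avg}(\pi^a@\pi)$. Then $f_{avg}(\pi)\ge f_{avg}(\pi^a)/\rho$, where*

$$\rho=\inf_{t\ge2}\rho_t,\qquad\rho_t=\frac{a_t(\beta-1)+t}{a_t-1}.$$

*No smaller factor follows from these hypotheses. In the sampled case, $\rho\le(\beta+\sigma)/(1-\sigma)$. In the bounded case,*

$$\frac{\beta}{1-\sigma}+\ln(\sigma\beta)\ \le\ \rho\ \le\ \frac{\beta+\ln(2+\sigma\beta)+3}{1-\sigma}.$$

*Proof.* The guarantee follows by rearranging Theorem 1(a) and using $g(\pi)\le f_{avg}(\pi)$.

The inequalities $\rho\le\rho_t$ imply $B(1,1/\rho)\le\beta/\rho$. Thus $B(1,\gamma)<\beta\gamma$ for every $\gamma>1/\rho$. For small $\varepsilon$, the instances of Theorem 1(b) then satisfy the hypotheses, and $f_{avg}(\pi)/f_{avg}(\pi^a)$ is arbitrarily close to $\gamma$. This proves optimality.

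In the sampled case, take $t=m+1$ and use $m\sigma\le1$. In the bounded case, put $u=t-1$, $y=(1-\sigma)^u$ and $x=\sigma\beta$. Substitution gives

$$(1-\sigma)\rho_t=\beta-1+\sigma+\frac{xy+\sigma u}{1-y}.$$

Since $\sigma u\ge(1-\sigma)\ln(1/y)$ and $xy\ge1+\ln(xy)$, the last fraction is at least $(1-\sigma)(1+\ln x)$. This proves the lower bound.

For the upper bound, let $\lambda=\ln(2+x)$ and $u=\lceil\lambda/\sigma\rceil$. Then $y\le1/(2+x)$ and $\sigma u\le\lambda+1$. The fraction is therefore at most

$$\frac{x}{1+x}+(\lambda+1)\Big(1+\frac1{1+x}\Big)\le\lambda+3.\qquad\square$$

## 4. Policies with Overlapping Ranges

Inequality (5) limits the total loss caused by policies with disjoint ranges. We now show that it is the only limit imposed by the pattern of overlaps. Unlike Section 3, the construction uses independent states.

### 4.1. Instance Design

Let $G$ be a graph on $\{1,\dots,N\}$, and let $x_1,\dots,x_N\ge0$. For each edge $\{i,j\}$, create two *partner* items $(i,j)$ and $(j,i)$. All states are independent, equal to $1/\eta$ with probability $\eta$ and to $0$ otherwise. Let $Y_j$ be the set of items with first coordinate $j$. If $j$ is isolated, let $Y_j$ consist of one new item instead.

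**Design of $f$.** For an edge $\{i,j\}$, define $\lambda_{ij}(S,\phi)$ to be

- $0$ if $S$ contains neither partner;
- the state of the selected partner if $S$ contains exactly one;
- $1$ if $S$ contains both.

With $K=\sum_jx_j$, put

$$f(S,\phi)=1-\sum_jx_j\mathbf 1[Y_j\subseteq S]+K\sum_{\text{edges }\{i,j\}}\lambda_{ij}(S,\phi).$$

**Design of the policies.** The policy $\pi^a$ selects nothing. The policy $\pi_j$ selects $Y_j$, and then selects the partner of each item in $Y_j$ that has a partner and a non-zero state.

### 4.2. Performance Analysis

**Theorem 2.** *The following are equivalent.*

*(i) $\sum_{j\in J}x_j\le1$ for every set $J$ of pairwise non-adjacent vertices.*

*(ii) For every $\varepsilon>0$, there are an instance and policies $\pi^a,\pi_1,\dots,\pi_N$ such that $f_{avg}(\pi^a)=1$, policies at non-adjacent vertices have disjoint ranges, and $f_{avg}(\pi^a@\pi_j)\le1-x_j+\varepsilon$ for all $j$.*

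*When they hold, the states in (ii) can be taken independent and binary, with each item in at most two ranges.*

*Proof.* Inequality (5) shows that (ii) implies (i). Assume (i), and consider the construction above.

To check non-negativity, let $J=\{j:Y_j\subseteq S\}$. If $J$ contains no edge, then $f\ge0$ by (i). If $J$ contains an edge $\{i,j\}$, then $\lambda_{ij}=1$, and so $f\ge1-K+K>0$.

We check adaptive submodularity term by term. For $-\mathbf 1[Y_j\subseteq S]$, the marginal of an unselected $e\in Y_j$ is $-\mathbf 1[Y_j\setminus\{e\}\subseteq S]$, which is non-increasing. For $\lambda_{ij}$, an unselected item of that edge has marginal $1$ while its partner is unselected. Once the partner is observed in state $\xi\ge0$, the marginal becomes $1-\xi$ and stays there. All other marginals of these terms vanish.

The range of $\pi_j$ consists of $Y_j$ and its partners, so the claims about ranges hold. After $\pi_j$ runs, each edge at $j$ has $\lambda_{ij}=1$ with probability $\eta$, and $\lambda_{ij}=0$ otherwise. The other edges contribute zero. Hence $f_{avg}(\pi^a@\pi_j)\le1-x_j+KN\eta$, and it remains to take $\eta$ small. $\square$

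This also determines how fast (1) deteriorates with the number of items.

**Corollary 3.** *Suppose $\pi$ draws a set $R$ with $\Pr[e\in R]\le\sigma$ for all $e$, not necessarily independently, and runs a policy $\pi_R$ with range in $R$. Then*

$$f_{avg}(\pi^a@\pi)\ge(1-2\sigma\sqrt n)f_{avg}(\pi^a).$$

*For $n=N(N-1)$ with $N\ge2$, the fraction lost can be at least $\min\{1,\sigma\sqrt n/2\}-\varepsilon$ for any $\varepsilon>0$, even with independent binary states.*

*Proof.* We use the usual $\sqrt n$ argument for set packing. Let $v(R)=(V-f_{avg}(\pi^a@\pi_R))^+\le V$. By Markov's inequality, sets with more than $\sqrt n$ items contribute at most $\sigma\sqrt n\,V$ to $\mathbb E\,v(R)$.

Scan the other sets with $v(R)>0$ in non-increasing order of $v$, keeping each one that is disjoint from those already kept. Every scanned set meets a kept set of at least its value. The random set meets a given kept set with probability at most $\sigma\sqrt n$. By (5), the kept sets have total value at most $V$. The scanned sets therefore also contribute at most $\sigma\sqrt n\,V$.

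For the second claim, apply Theorem 2 to the complete graph with all $x_j=1$. With probability $\min\{1,\sigma N/2\}$, run a uniformly random $\pi_j$ and let $R$ be its range. Otherwise let $R=\emptyset$. Each item lies in two of the $N$ ranges, so $\Pr[e\in R]\le\sigma$. The claim follows because $N\ge\sqrt n$. $\square$

*Remark.* Inequality (1) can fail even when both the states and the sampling are independent. Let $G$ be a triangle with all $x_j=1$, so that there are six items. The sample contains the range of some $\pi_j$ with probability $3\sigma^4-2\sigma^6$, which exceeds $\sigma$ at $\sigma=0.9$. Running that $\pi_j$ violates (1) when $\eta$ is small. The tight instances of Theorem 1 use correlated states, and we do not determine the optimal constant for sampled policies under independent states.

## 5. Committed Policies

### 5.1. Algorithm Design

Let $(E,\mathcal I)$ be an independence system. A policy is feasible if it always selects a set in $\mathcal I$, and $\pi^{opt}$ denotes an optimal feasible policy. In a *$k$-system*, the sizes of any two maximal independent subsets of a set differ by a factor of at most $k$. The system is *$k$-extendible* (Mestre 2006) if, whenever $A\subseteq A'\in\mathcal I$ and $A\cup\{e\}\in\mathcal I$, there is $Y\subseteq A'\setminus A$ with $|Y|\le k$ and $(A'\setminus Y)\cup\{e\}\in\mathcal I$.

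**Design of $\pi^\sigma$.** Let $S$ be the selected set and $\psi$ the current observation. An item is a candidate if it has not been named, $S\cup\{e\}\in\mathcal I$, and $\Delta(e\mid\psi)>0$. Name a candidate of largest marginal utility, breaking ties by a fixed order, and select it with probability $\sigma$. Stop when there is no candidate. Under a knapsack constraint, rank the candidates by marginal utility per unit cost instead.

These are the policies of Amanatidis et al. (2020), Han et al. (2021) and Tang (2021b). They are $\sigma$-committed, and drawing all coins in advance gives the equivalent description as greedy on a sample.

### 5.2. Performance Analysis

The proof below compares a policy with one that selects all the items it names. Tang (2021a) used a comparison of this kind for a single round of random greedy; see also Tang and Yuan (2022).

**Theorem 3.** *Every $\sigma$-committed policy $\pi$ satisfies (1) for every $\pi^a$.*

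*Proof.* Let $\pi^+$ simulate $\pi$ with the same coins, but select every named item. It withholds from the simulation the states of the items that $\pi$ discards. Let $e_i$ be the $i$-th named item, and let $\Psi_i\subseteq\Psi_i^+$ be the observations of the two policies just before its coin is tossed.

The $i$-th coin is independent of $(e_i,\Psi^a,\Psi_i)$. Also $e_i\notin\mathrm{dom}(\Psi_i^+)$, and if $e_i\in\mathrm{dom}(\Psi^a)$ then both marginals below vanish. With $V=f_{avg}(\pi^a)$, identity (3) and adaptive submodularity give

$$\begin{aligned}f_{avg}(\pi^a@\pi)-V&=\sigma\,\mathbb E\sum_i\Delta(e_i\mid\Psi^a\cup\Psi_i)\\&\ge\sigma\,\mathbb E\sum_i\Delta(e_i\mid\Psi^a\cup\Psi_i^+)\\&=\sigma\big(f_{avg}(\pi^a@\pi^+)-V\big)\ \ge\ -\sigma V.\qquad\square\end{aligned}$$

The constant is tight already for one item with $f(\emptyset)=1$ and $f(\{e\})=0$.

**Corollary 4.** *Without pointwise submodularity, the following approximation ratios are attained:*

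*(a) $1/9$ for a knapsack constraint;*

*(b) $1/(1+\sqrt{k+1})^2$ for a $k$-system;*

*(c) $k/(k+1)^2$ for a $k$-extendible system.*

*Proof.* (a) Discard infeasible singletons, and let $f(e^*)$ be the largest expected utility of a singleton. For adaptive submodular $f$, Tang (2021b, Lemma 2), following Amanatidis et al. (2020), proves

$$(2+1/\sigma)f_{avg}(\pi^\sigma)+f(e^*)\ge f_{avg}(\pi^{opt}@\pi^\sigma).$$

At $\sigma=1/3$, Theorem 3 gives $5f_{avg}(\pi^\sigma)+f(e^*)\ge\frac23f_{avg}(\pi^{opt})$. Run $\pi^\sigma$ with probability $5/6$, and otherwise select $e^*$.

(b) For adaptive submodular $f$, the bound of Han et al. (2021), stated as Lemma 3 in Tang (2021b), is

$$(k+1/\sigma)f_{avg}(\pi^\sigma)\ge f_{avg}(\pi^{opt}@\pi^\sigma).$$

Apply Theorem 3 with $\sigma=1/(1+\sqrt{k+1})$.

(c) Let $\sigma=1/(k+1)$. We adapt the charging argument that Feldman et al. (2017) gave for set functions. Let $X=E(\pi^{opt},\Phi)$, and let $\Psi$ be the final observation of $\pi^\sigma$. The order of concatenation does not affect utility, so (3) and adaptive submodularity give

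$$f_{avg}(\pi^{opt}@\pi^\sigma)\le f_{avg}(\pi^\sigma)+\mathbb E\sum_{o\in X}\Delta(o\mid\Psi).\tag{7}$$

During the run, maintain a set $C\subseteq X$ of unnamed items with $S\cup C\in\mathcal I$, starting from $C=X$. Suppose $e$ is named with marginal utility $w$. Every item of $C$ is then either a candidate or has non-positive marginal, so its marginal is at most $w$. Update $C$ as follows.

- If $e\in C$, remove it from $C$, and charge $w$ if it is discarded.
- If $e\notin C$ and it is selected, remove at most $k$ items from $C$ to restore independence, and charge $w$ for each.
- If $e\notin C$ and it is discarded, do nothing.

The final marginal of a removed item is at most its charge. Items still in $C$ at the end have non-positive marginal. The sum in (7) is therefore at most the total charge.

Given $\Phi$, $X$ and the earlier coins, the expected charge in a round is at most $\max\{1-\sigma,k\sigma\}\,w=k\sigma w$. The expected contribution of that round to $g(\pi^\sigma)$ is $\sigma w$. So the total expected charge is at most $k\,g(\pi^\sigma)\le kf_{avg}(\pi^\sigma)$. By (7) and Theorem 3,

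$$(k+1)f_{avg}(\pi^\sigma)\ge f_{avg}(\pi^{opt}@\pi^\sigma)\ge\frac k{k+1}f_{avg}(\pi^{opt}).\qquad\square$$
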